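# Sharp rank bounds for piecewise relaxations of MINLPs with Lipschitz continuous nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study mixed-integer problems with $p$ black-box constraints that are $L$-Lipschitz and act on disjoint groups of at most $d$ variables. Existing piecewise relaxation methods reach a tolerance $\varepsilon$ with a worst-case number of binary variables proportional to $p$. We determine when $p$ can be replaced by the rank $r$ of the linear constraints and the objective on the nonlinear variables. If the bounds of these variables may be exceeded by $\varepsilon/(2L)$, then $O(drL/\varepsilon)$ additional binary variables suffice, and all other linear constraints hold exactly. If all bounds must hold exactly, $O(dr^2L/\varepsilon)$ suffice for explicit constraints whose output bounds are inactive. Neither estimate depends on $p$ or on the size of the coefficients. For univariate nonlinearities that are relaxed separately, we prove matching lower bounds on the number of breakpoints. Without an assumption on the variable bounds, $\Omega(pL/\varepsilon)$ breakpoints can be necessary even for $r=4$. The proof also yields an affinely invariant Shapley–Folkman theorem of optimal order, in which the exceptional summands are fixed in advance.

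**Keywords** Mixed-integer nonlinear optimization · Lipschitz optimization · Decomposition methods · Shapley–Folkman theorem · Vector balancing

**Mathematics Subject Classification** 90C11 · 90C26 · 90C60 · 52A39

## 1 Introduction

A common way to solve a nonconvex mixed-integer nonlinear problem (MINLP) globally is to replace each nonlinearity by a union of polytopes and to pass the result to a solver for mixed-integer linear problems (MIPs); cf. [4,6,12]. Every breakpoint of such a relaxation adds a discrete decision. The number of these decisions largely determines which problems are within reach.

Schmidt, Sirvent, and Wollner [21] showed that this approach needs very little information. Their decomposition method handles $p$ univariate constraints that are known only through evaluations and Lipschitz constants. It returns a point that satisfies the linear constraints exactly, satisfies the nonlinear ones up to $\varepsilon$, and is at least as good as every feasible point. They point to the growth of the master problems as the limiting factor, and they compare models by counting binary variables. The method has since been extended to implicit constraints [22] and to multivariate constraints [13]. In all of these works, the worst-case size of the master problem is a sum of $p$ terms, each of which pays for resolving one nonlinearity to full accuracy. This gives $O(pL/\varepsilon)$ breakpoints in the univariate case. Logarithmic encodings [26] reduce the number of binary variables to $O(p\log(L/\varepsilon))$ but keep the factor $p$.

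We determine when this factor is necessary. Suppose that the nonlinearities act on disjoint groups of at most $d$ variables, scaled to $[0,1]$. Let $r$ be the rank of the linear constraints and the objective, restricted to these variables and without their bounds. The answer depends on how the bounds are treated.

1. If the bounds of the nonlinear variables may be exceeded by $\varepsilon/(2L)$, then $72\,drL/\varepsilon$ breakpoints suffice (Theorem 2). This covers implicit and multivariate constraints.
2. If all bounds must hold exactly, the constraints are explicit, and their output bounds are inactive, then $4(d-1)r^2L/\varepsilon$ breakpoints suffice (Theorem 3).
3. For univariate nonlinearities that are relaxed separately, the worst-case numbers of breakpoints in these two settings are of the orders $\min\{p,r\}L/\varepsilon$ and $\min\{p,r^2\}L/\varepsilon$. With exact bounds and no further assumption, the order is $pL/\varepsilon$, even for $r=4$ (Theorem 4).

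The upper bounds are improvements when $r$, respectively $r^2$, is small compared with $p$. This happens, e.g., in resource allocation with many units and few shared resources.

The idea is to pool the tolerances. Each nonlinear constraint leaves its variables a little room to move. Seen through the linear constraints, these movements add up to a zonotope in $\mathbb R^r$, which can absorb large errors in single nonlinearities. A volume argument assigns to each variable a weight that measures how finely it must be resolved, and the weights sum to $r$.

That sums of many nonconvex sets are nearly convex is classical; see [24] and the survey [10]. The Shapley–Folkman lemma underlies duality gap estimates and decomposition methods for separable problems [1,7,25,27]. These results convexify all summands, and their error is governed by the largest ones. We instead prescribe the error and ask how much nonconvexity must be kept. Separating large from small items is familiar from knapsack approximation schemes [11], and the number of integrality constraints needed in linear problems is studied in [19]. Bienstock and Muñoz [5] obtain linear programming approximations under a treewidth assumption, with a tolerance on all constraints.

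Our first upper bound uses the vector balancing principle behind the recent proof of the Komlós conjecture by Guo, Fang, and Lu [14], in the elementary form of Karingula and Lovett [15]. Lemma 5 and its proof are adapted from their work. We cite these two preprints from memory and therefore include the complete argument. Balancing in zonotopes is studied in [20]. To the best of our knowledge, the use of volume weights for allocating breakpoints is new, as are Theorems 1–4.

Section 2 states the problem, and Sect. 3 describes the method. Sections 4 and 5 treat soft and hard variable bounds. Section 6 contains the lower bounds, and Sect. 7 concludes.

## 2 Problem setting

We consider

$$
\begin{aligned}
\min_x\quad & c^\top x &&\text{(1a)}\\
\text{s.t.}\quad & Ax\ge b,\quad x\in\mathbb R^n\times\{0,1\}^m, &&\text{(1b)}\\
& x_N\in[0,1]^N, &&\text{(1c)}\\
& F_i(x_{I_i})=0,\quad i\in[p]. &&\text{(1d)}
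\end{aligned}
$$

The sets $I_1,\dots,I_p$ are pairwise disjoint and index at most $d$ continuous variables each. Their union $N$ indexes the *nonlinear variables*. Finite bounds on all other variables are part of (1b). Each $F_i$ is a possibly vector-valued map on $\mathbb R^{I_i}$ that is $L$-Lipschitz with respect to the maximum norms. We know $L$ and can evaluate $F_i$. Throughout, $0<\varepsilon\le L$.

**Definition 1** A point is *$\varepsilon$-feasible* if it satisfies (1b), (1c), and $\|F_i(x_{I_i})\|_\infty\le\varepsilon$ for all $i$. It is *weakly $\varepsilon$-feasible* if the same holds with (1c) replaced by
$$x_N\in[-\eta,1+\eta]^N,\qquad \eta:=\frac{\varepsilon}{2L}.$$

The first notion is that of [21].

**Definition 2** The *coupling rank* $r$ is the rank of the matrix formed by $c_N^\top$ and the rows of $A_N$.

We assume $r\ge1$ and fix a matrix $B\in\mathbb R^{r\times N}$ with the same row space as that matrix. Two points $x,x'$ are *equivalent* if they agree outside $N$ and $Bx_N=Bx'_N$. Equivalent points have the same objective value, and either both or neither satisfy (1b).

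**Remark 1** Overlapping index sets can be made disjoint by copying variables, and each copy raises $r$ by at most one. For sparse networks such as the gas network in [21], this leads to a rank comparable to $p$, so that our bounds give no improvement for that formulation.

## 3 Basic algorithmic framework

We keep sampling and branching apart. First, cover $[0,1]^{I_i}$ by a grid of closed boxes with side length at most $\varepsilon/(2L)$. Let $E_i$ be the union of the boxes whose center satisfies $\|F_i\|_\infty\le\varepsilon/4$. Lipschitz continuity gives

$$
\{v\in[0,1]^{I_i}:F_i(v)=0\}\subseteq E_i,\qquad \|F_i\|_\infty\le\varepsilon/2\ \text{ on }E_i. \tag{2}
$$

Second, for each $j\in N$ we maintain a partition $\mathcal P_j$ of $[0,1]$ into closed intervals. The number of *breakpoints* is $\sum_j(|\mathcal P_j|-1)$. A *cell* of constraint $i$ is a product $Q=\prod_{j\in I_i}P_j$ with $P_j\in\mathcal P_j$. The set $E_i\cap Q$ is a finite union of boxes, and $V_i(Q)$ denotes the set of their vertices. Put

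$$
\Omega_i=\bigcup_Q\operatorname{conv}V_i(Q)\supseteq E_i. \tag{3}
$$

With the partitions of iteration $k$, the master problem is

$$
\min\{c^\top x:\ \text{(1b), (1c)},\ x_{I_i}\in\Omega_i\text{ for all }i\in[p]\}. \tag{M(k)}
$$

By (2), it is a relaxation of (1). It has the following standard formulations; cf. [26].

**Lemma 1** *Problem (M(k)) is a MIP with one additional binary variable per breakpoint. Alternatively, $\sum_j\lceil\log_2|\mathcal P_j|\rceil$ additional binary variables suffice.*

*Proof* Write $x_{I_i}=\sum_Q\sum_{v\in V_i(Q)}\lambda_{i,Q,v}\,v$ with nonnegative multipliers that sum to one for each $i$. For $j\in I_i$ and $P\in\mathcal P_j$, let $z_{j,P}$ be the sum of the multipliers of all cells whose $j$th interval is $P$. Requiring all but one of the $z_{j,P}$ to be binary selects a single interval for $j$. Hence a single cell is selected for each $i$.

Alternatively, give the intervals of $\mathcal P_j$ distinct binary codes. For each position, require the sum of the $z_{j,P}$ whose code has a one in that position to be binary. This also selects a single interval. □

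For fixed $d$, the size of this MIP is polynomial in the size of (1b), in $p$, in $L/\varepsilon$, and in the number of breakpoints. The next statement is the Shapley–Folkman lemma in its linear programming form.

**Lemma 2** *Let $x$ solve (M(k)), with $x_{I_i}\in\operatorname{conv}V_i(Q_i)$. By linear programming, one finds an equivalent solution $x^k$ and sets $W_i\subseteq V_i(Q_i)$ such that*
$$x^k_{I_i}\in\operatorname{conv}W_i,\qquad\sum_{i\in[p]}(|W_i|-1)\le r.$$

*Proof* The multipliers of the cells $Q_i$ are nonnegative. They satisfy $p$ convexity equations and $r$ equations that prescribe $Bx_N$. A basic feasible solution of this system has at most $p+r$ positive entries. □

We call constraint $i$ *mixed* if $|W_i|\ge2$. At most $r$ constraints are mixed, and their sets $W_i$ contain at most $2r$ points in total.

The subproblem (S(k)), specified later, searches for an acceptable point equivalent to $x^k$. The partitions are refined only if this search fails, and only down to given thresholds $h_j\in(0,\infty]$.

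**Algorithm 1** Decomposition method with pooled tolerances

**Require:** Problem (1), the tolerance $\varepsilon$, and thresholds $h_j$ for $j\in N$.

1. Compute the sets $E_i$. Set $k=1$ and $\mathcal P_j=\{[0,1]\}$ for all $j\in N$.
2. Solve (M(k)). If it is infeasible, report that (1) is infeasible and stop.
3. Compute $x^k$, $Q_i$, and $W_i$ as in Lemma 2.
4. If (S(k)) has a solution, return it and stop.
5. For every mixed $i$ and every $j\in I_i$, bisect the $j$th interval of $Q_i$ if it is longer than $h_j$.
6. Increase $k$ and go to Step 2.

We call an iteration *fine* if Step 5 would bisect no interval.

### 3.1 Assumptions

We use one of the following two conventions.

**Assumption 1** (Soft bounds) The acceptable points are the weakly $\varepsilon$-feasible points.

**Assumption 2** (Hard bounds, inactive output bounds) The acceptable points are the $\varepsilon$-feasible points. Every constraint is explicit, i.e., $x_{I_i}=(u_i,y_i)$ with a scalar output $y_i$ and
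$$F_i(u,y)=\kappa_i\,(f_i(u)-y)$$
for a known scaling factor $\kappa_i>0$. Moreover, for $u$ in the unit box, $|F_i(u,y)|\le\varepsilon$ implies $y\in[0,1]$.

**Remark 2** In [21, Sect. 3], the graph of each nonlinearity lies in its bounding box, so the output bounds are redundant in the original problem. Suppose that the $i$th function has Lipschitz constant $L_i$ on an interval of length $D_i$. We may then use an output interval of length $L_iD_i+2\varepsilon$, centered at the value at the midpoint. After scaling, the resulting problem satisfies Assumption 2 with $d=2$ and $L=2\max_iL_iD_i+2\varepsilon$.

To *solve* (1) means either to return an acceptable point that is at least as good as every feasible point, or to report correctly that (1) is infeasible.

**Lemma 3** *Suppose that every solution of (S(k)) is acceptable and equivalent to $x^k$, and that (S(k)) is solvable in every fine iteration. Put $\beta=2\sum_{j\in N}1/h_j$. Then Algorithm 1 solves (1) in at most $\beta+1$ iterations and creates at most $\beta$ breakpoints.*

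*Proof* Both possible answers are correct because (M(k)) is a relaxation. Every iteration that does not stop bisects a dyadic interval that is longer than its threshold. At most $2/h_j$ dyadic subintervals of $[0,1]$ are longer than $h_j$, and each is bisected at most once. □

## 4 The case of soft bounds

### 4.1 Volume and rounding

Let $K=-K\subset\mathbb R^r$ be compact and convex with nonempty interior. For $v\in\mathbb R^r$, define

$$
\nu_K(v)=\frac{\operatorname{Vol}(K+[0,v])-\operatorname{Vol}(K)}{\operatorname{Vol}(K)}.
$$

For $v\ne0$, the numerator equals $\|v\|_2$ times the $(r-1)$-dimensional volume of the projection of $K$ along $v$. In particular, $\nu_K(tv)=|t|\,\nu_K(v)$ for real $t$, and $\nu_{tK}=\nu_K/t$ for $t>0$. The following estimate is the reason why $p$ disappears from our bounds.

**Lemma 4** *If $\sum_{i=1}^\ell[-v_i,v_i]\subseteq K$, then $\sum_{i=1}^\ell\nu_K(v_i)\le r/2$.*

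*Proof* Fix $t>0$ and add the segments $t[-v_i,v_i]$ to $K$ one at a time. Every intermediate body contains $K$, so its projections contain those of $K$. The $i$th step therefore increases the volume by at least $2t\,\nu_K(v_i)\operatorname{Vol}(K)$. The final body lies in $(1+t)K$. Hence
$$1+2t\sum_i\nu_K(v_i)\le(1+t)^r,$$
and the claim follows as $t\to0$. □

**Lemma 5** (cf. [14,15]) *If $\nu_K(v_i)\le1/18$ for $i\in[\ell]$, there are signs $s_i\in\{-1,1\}$ with $\sum_is_iv_i\in K$.*

*Proof* By a density we mean a Borel probability density $f$ with bounded support on $\mathbb R^r\times\{0,1\}^q$ for some $q\ge0$. The reference measure is Lebesgue measure times counting measure. Vectors of $\mathbb R^r$ act on the first factor. Let $\mu(f)\in\mathbb R^{r+q}$ be the mean of $f$, and put
$$\Delta(f,v)=\tfrac12\int|f(y+v)-f(y)|\,\mathrm dy.$$

We prove the following claim by induction on $\ell$, simultaneously for all $q$. If $\Delta(f,6v_i)\le1/3$ for all $i\in[\ell]$, then there are signs with

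$$
\mu(f)+\sum_{i=1}^\ell s_iv_i\in\operatorname{conv}\{f>0\}. \tag{4}
$$

For $\ell=0$, we use that the mean of a probability measure concentrated on a bounded set lies in the convex hull of that set. Indeed, otherwise some hyperplane through the mean has the set on one side. The measure is then concentrated on this hyperplane, and induction on the dimension applies.

For $\ell\ge1$, put $u=3v_\ell$ and define a density with one more binary coordinate by
$$
g(y,0)=\tfrac12\max\{f(y+u),f(y-u)\},\qquad
g(y,1)=\tfrac12\min\{f(y+u),f(y-u)\}.
$$
Its mean is $(\mu(f),\alpha)$, where
$$\alpha=\tfrac12\bigl(1-\Delta(f,2u)\bigr)\ge\tfrac13.$$
Sorting two pairs of real numbers does not increase their $\ell_1$-distance. Thus $\Delta(g,v)\le\Delta(f,v)$ for all $v\in\mathbb R^r$, and the induction hypothesis applies to $g$ and $v_1,\dots,v_{\ell-1}$. It gives signs such that, with $z=\mu(f)+\sum_{i<\ell}s_iv_i$, the point $(z,\alpha)$ is a finite convex combination
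$$(z,\alpha)=\sum_a\lambda_a\,(y_a,e_a),\qquad g(y_a,e_a)>0.$$

The terms with $e_a=1$ have total weight $\alpha$. For each of them, the whole segment from $y_a-u$ to $y_a+u$ lies in $\operatorname{conv}\{f>0\}$. For each term with $e_a=0$, at least one of the points $y_a\pm u$ lies in $\{f>0\}$, and we fix such a point. Taking the same convex combination shows that $z+tu\in\operatorname{conv}\{f>0\}$ for all $t$ in a closed subinterval of $[-1,1]$ of length $2\alpha\ge2/3$. Every such interval contains $1/3$ or $-1/3$. Since $u/3=v_\ell$, this proves (4).

Finally, let $f$ be the uniform density on $K$. Then $\mu(f)=0$ and
$$\Delta(f,6v_i)=\frac{\operatorname{Vol}((K+6v_i)\setminus K)}{\operatorname{Vol}(K)}\le\nu_K(6v_i)\le\frac13,$$
so (4) is the assertion. □

We pass from signs to convex combinations by the usual halving argument; cf. [2,18].

**Lemma 6** *Let $Y_1,\dots,Y_p\subset\mathbb R^r$ be finite sets with $\nu_K(v-v')\le1/18$ whenever $v,v'$ belong to the same set. For all $z_i\in\operatorname{conv}Y_i$, there are $v_i\in Y_i$ with $\sum_i(v_i-z_i)\in K$.*

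*Proof* Suppose first that each $z_i$ is the average of a list of $2^q$ points of $Y_i$, with repetitions allowed. Split every list into pairs, and apply Lemma 5 to the differences of all pairs from all lists at once. This selects one point from each pair such that the sum of the selected points minus the sum of the discarded points lies in $K$.

Replacing each list by its selected half changes the sum of the averages by an element of $2^{-q}K$. After $q$ such steps, each list consists of one point, and the total change lies in $(2^{-q}+\dots+2^{-1})K\subseteq K$.

The general case follows by approximation, since $K$ is closed and there are only finitely many selections. □

Together, Lemmas 4 and 6 give a statement about arbitrary compact sets.

**Theorem 1** *Let $X_1,\dots,X_p\subset\mathbb R^r$ be nonempty and compact, and let $C=\operatorname{conv}(X_1+\dots+X_p)$. For every $\lambda>0$, there is a set $H\subseteq[p]$ with $|H|\le9r/\lambda$ such that*
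$$
\sum_{i\in H}X_i+\sum_{i\notin H}\operatorname{conv}X_i\ \subseteq\ \sum_{i=1}^pX_i+\lambda\,(C-C).
$$
*For $\lambda\le1/4$, the order $r/\lambda$ cannot be improved.*

*Proof* Translate the sets so that each contains the origin, and work in the linear span of $K=C-C$. We may assume that this span is nontrivial. Put
$$\omega_i=2\sup\{\nu_K(v):v\in X_i-X_i\}.$$
For any choice of $v_i\in X_i-X_i$, we have $\sum_i[-v_i,v_i]\subseteq K$. Lemma 4 thus gives $\sum_i\omega_i\le r$, and $H=\{i:\omega_i>\lambda/9\}$ has at most $9r/\lambda$ elements.

For $i\notin H$, we have $\nu_{\lambda K}\le1/18$ on $X_i-X_i$. Every point of $\operatorname{conv}X_i$ lies in the convex hull of a finite subset of $X_i$. The inclusion therefore follows from Lemma 6, applied to $\lambda K$.

For the last claim, take $M=\lceil1/(2\lambda)\rceil-1$ copies of $\{0,e_j\}$ for each unit vector $e_j$. Then $\lambda K\subset(-1/2,1/2)^r$. Convexifying any one summand creates a point with a half-integral coordinate, so $H$ must contain all $rM\ge r/(4\lambda)$ indices. □

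In contrast to the Shapley–Folkman lemma, the exceptional set $H$ does not depend on the point to be represented. The error is measured by the sum itself, so no norm has to be chosen.

### 4.2 Weights and convergence

Let $B_j$ denote the columns of $B$, and let $Z=B[-1,1]^N$. Define the *weights*

$$
w_j=\frac{\sum_{|J|=r,\ j\in J}|\det B_J|}{\sum_{|J|=r}|\det B_J|},\qquad j\in N.
$$

They do not depend on the choice of $B$, and $\sum_jw_j=r$. The volume of a zonotope is given by $\operatorname{Vol}(Z)=2^r\sum_{|J|=r}|\det B_J|$; see [23]. Applying this formula to $Z$ and to $Z+[0,v]$ yields
$$
\nu_Z(v)=\frac{\sum_{|J|=r-1}|\det(B_J,v)|}{2\sum_{|J|=r}|\det B_J|}.
$$
Hence $\nu_Z$ is subadditive and $\nu_Z(B_j)=w_j/2$.

The algorithm only needs estimates

$$
\hat w_j\ge w_j,\qquad\sum_j\hat w_j\le2r. \tag{5}
$$

Note that $1-w_j$ is the ratio of the volumes of the zonotope without and with column $j$. For rational data, the randomized volume approximation scheme of [9] therefore gives estimates satisfying (5) in polynomial time, with high probability.

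We choose the thresholds

$$
h_j=\frac{\eta}{9d\,\hat w_j} \tag{6}
$$

and the subproblem

$$
\text{find }\tilde x\text{ equivalent to }x^k\text{ and }v^i\in W_i\text{ with }\|\tilde x_{I_i}-v^i\|_\infty\le\eta\text{ for all }i\in[p]. \tag{7}
$$

This is a MIP with at most $2r$ binary variables.

**Lemma 7** *Problem (7) is solvable in every fine iteration.*

*Proof* Let $v,v'\in W_i$. If $i$ is not mixed, then $v=v'$. Otherwise, $|v_j-v'_j|\le h_j$ for all $j\in I_i$. In both cases,
$$
\nu_{\eta Z}\bigl(B_{I_i}(v-v')\bigr)\le\sum_{j\in I_i}\frac{|v_j-v'_j|\,w_j}{2\eta}\le\frac1{18}.
$$
Apply Lemma 6 with $K=\eta Z$, $Y_i=B_{I_i}W_i$, and $z_i=B_{I_i}x^k_{I_i}$. We obtain points $v^i\in W_i$ and a vector $e\in[-\eta,\eta]^N$ with
$$\sum_iB_{I_i}(v^i-x^k_{I_i})=Be.$$
Set $\tilde x_{I_i}=v^i-e_{I_i}$ for all $i$, and let $\tilde x$ agree with $x^k$ outside $N$. This solves (7). □

**Theorem 2** *Under Assumption 1, Algorithm 1 with (5)–(7) solves Problem (1) in at most $72\,drL/\varepsilon+1$ iterations. Every master problem has at most*
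$$72\,drL/\varepsilon$$
*breakpoints, and hence at most that many additional binary variables. With the logarithmic encoding, the number of additional binary variables is also at most*

$$
2dp\,\log_2\Bigl(1+\frac{72\,rL}{p\,\varepsilon}\Bigr). \tag{8}
$$

*Proof* A solution of (7) satisfies (1b) and lies in $[-\eta,1+\eta]^N$ on $N$. By (2), it also satisfies
$$\|F_i(\tilde x_{I_i})\|_\infty\le\varepsilon/2+L\eta=\varepsilon.$$
It is thus acceptable. By Lemma 7, we can apply Lemma 3, with
$$\beta=\frac{18d}{\eta}\sum_j\hat w_j\le\frac{36\,dr}{\eta}=\frac{72\,drL}{\varepsilon}.$$

For (8), use $\lceil\log_2t\rceil\le2\log_2t$ for integers $t\ge1$. Jensen's inequality bounds the second count of Lemma 1 by $2|N|\log_2(1+\beta/|N|)$. This expression increases with $|N|$, and $|N|\le dp$. □

Taking $\hat w=w$ and asking for $h_j\ge1$ gives the following special case.

**Corollary 1** *Suppose that Assumption 1 holds and that $w_j\le\varepsilon/(18dL)$ for all $j\in N$. Then Algorithm 1 stops in its first iteration. Its only master problem has no additional binary variables and is a linear program if $m=0$.*

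**Remark 3** Inexact evaluations can be handled under the same condition as in [21]. Suppose that the evaluation error is at most $\delta$, where $2\delta<\varepsilon$. Run the method with $\varepsilon'=\varepsilon-2\delta$, and keep a box if the computed value at its center has norm at most $\varepsilon'/4+\delta$. The inclusion in (2) remains valid, and $\|F_i\|_\infty\le\varepsilon'/2+2\delta$ on $E_i$. Theorem 2 then holds with $\varepsilon'$ in the counts.

**Remark 4** The tolerance can also be placed on the linear constraints. Choose any $\eta>0$ in (6) and (7), and return the point $x$ with $x_{I_i}=v^i$ that agrees with $x^k$ outside $N$. It satisfies (1c) exactly and (1d) up to the sampling accuracy. Its objective value exceeds that of $x^k$ by at most $\eta\|c_N\|_1$, and
$$\xi^\top Ax\ge\xi^\top b-\eta\,\|A_N^\top\xi\|_1\qquad\text{for all }\xi\ge0.$$
At most $36\,dr/\eta$ breakpoints are used, whatever the value of $L$ and however fine the sampling. For single rows, a similar estimate follows from the Beck–Fiala theorem [3], with the number of rows in place of $r$. Controlling all linear combinations of the rows at once is what allows the exact repair in (7).

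## 5 The case of hard bounds

A variable at its bound can move in one direction only, so the repair in (7) may violate (1c). Under Assumption 2, we therefore move the outputs alone.

Let $a_i$ be the column of $B$ that belongs to $y_i$, divided by $\kappa_i$. Let $r'\le r$ be the rank of $a_1,\dots,a_p$, and put
$$Z'=\sum_i[-a_i,a_i],\qquad\sigma_i=\min\{t\ge0:a_i\in tZ'\}.$$
Each $\sigma_i$ is the value of a linear program. These numbers are known as $\ell_1$-sensitivities, and the following bound is standard; cf. [16]. It also follows from our volume estimate.

**Lemma 8** *We have $\sum_i\sigma_i\le r'$.*

*Proof* We may assume $r'\ge1$ and work in the span of $Z'$. For $a_i\ne0$, symmetry shows that the longest chord of $Z'$ parallel to $a_i$ has length $2\|a_i\|_2/\sigma_i$. The volume of $Z'$ is at most this length times the volume of its projection along $a_i$. Thus $\sigma_i\le2\nu_{Z'}(a_i)$, and Lemma 4 applies. □

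We set $h_j=\infty$ for all outputs and

$$
h_j=\frac{\varepsilon}{2rL\sigma_i}\quad\text{for each input }j\text{ of constraint }i. \tag{9}
$$

The subproblem is

$$
\text{find }\tilde x\text{ equivalent to }x^k\text{ with }\tilde u_i=u^k_i\text{ and }|F_i(u^k_i,\tilde y_i)|\le\varepsilon\text{ for all }i\in[p]. \tag{10}
$$

After evaluating $f_i(u_i^k)$, this is a linear feasibility problem.

**Theorem 3** *Under Assumption 2, Algorithm 1 with (9) and (10) solves Problem (1). Every master problem has at most*
$$4(d-1)\,rr'L/\varepsilon$$
*breakpoints, and the number of iterations exceeds this bound by at most one.*

*Proof* Solutions of (10) are $\varepsilon$-feasible, because the inputs stay in their box and the output bounds are inactive. We show that (10) is solvable in a fine iteration.

Let $i$ be mixed, and let $\ell_i$ be the largest length of an input interval of $Q_i$. Then $\ell_i\sigma_i\le\varepsilon/(2rL)$. Every $(u,y)\in W_i$ satisfies $|F_i(u_i^k,y)|\le\varepsilon/2+L\ell_i$ by (2). Since $F_i$ is affine in its output, the same bound holds at $(u_i^k,y_i^k)$. We can therefore choose $\delta_i$ with
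$$|\delta_i|\le L\ell_i,\qquad|F_i(u_i^k,y_i^k)-\delta_i|\le\varepsilon/2.$$
If $i$ is not mixed, the second inequality holds with $\delta_i=0$.

At most $r$ constraints are mixed, so $\sum_i|\delta_i|\sigma_i\le\varepsilon/2$. Hence $\sum_i\delta_ia_i\in(\varepsilon/2)Z'$, which means that
$$\sum_i\delta_ia_i=\sum_ie_ia_i\quad\text{for some }e\in[-\varepsilon/2,\varepsilon/2]^p.$$
Put $\tilde y_i=y_i^k+(\delta_i-e_i)/\kappa_i$. This leaves $Bx_N$ unchanged, and
$$|F_i(u_i^k,\tilde y_i)|=|F_i(u_i^k,y_i^k)-\delta_i+e_i|\le\varepsilon.$$

Lemma 3 now applies. By Lemma 8,
$$\beta\le\frac{4(d-1)rL}{\varepsilon}\sum_i\sigma_i\le\frac{4(d-1)rr'L}{\varepsilon}.\qquad\square$$

For example, consider a minimum cost flow problem with nonconvex Lipschitz arc costs on a graph with node set $V$. Then $d=2$, $r\le|V|$, and $r'=1$. Thus $4|V|L/\varepsilon$ breakpoints suffice, however many arcs there are.

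A bound linear in $r$ also holds for general constraints with hard bounds if the linear part has a suitable interior point. For $0<\rho\le1/2$, call a feasible point $x$ *$\rho$-regular* if some $x^\circ$ with the same binary components satisfies (1b) as well as
$$c^\top x^\circ\le c^\top x,\qquad x^\circ_N\in[\rho,1-\rho]^N.$$
The point $x^\circ$ need not satisfy the nonlinear constraints.

**Corollary 2** *Given $\rho$, a variant of Algorithm 1 for the general Problem (1) uses at most $144\,drL/(\rho\varepsilon)$ breakpoints. It either returns an $\varepsilon$-feasible point that is at least as good as every $\rho$-regular feasible point, or proves that no $\rho$-regular feasible point exists.*

*Proof* Put $t=\varepsilon/(4L)$, and use $\eta=t\rho$ in (6) and (7). Build $E_i$ from a grid on $[\eta,1-\eta]^{I_i}$ with side length at most $t$, keeping the boxes whose center satisfies $\|F_i\|_\infty\le3\varepsilon/8$. Then $E_i$ contains all points of this smaller box with $\|F_i\|_\infty\le\varepsilon/4$, and $\|F_i\|_\infty\le\varepsilon/2$ on $E_i$.

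If $x$ is $\rho$-regular, then $(1-t)x+tx^\circ$ is feasible for every master problem and is at least as good as $x$. Solutions of (7) now satisfy (1c) and are $\varepsilon$-feasible. Lemma 7 and the counting argument of Lemma 3 give the bound $36\,dr/\eta$. □

## 6 Worst-case instances

A *separable relaxation* replaces each constraint (1d) by $x_{I_i}\in\Omega_i$, where $\Omega_i$ is any set containing the zeros of $F_i$ in the unit box. If $\Omega_i$ is a union of $k_i$ convex sets, the *size* of the relaxation is $\sum_i(k_i-1)$.

The master problems of [6,12,13,21,22] and of Algorithm 1 are of this type. On an instance without acceptable points, such a method can only stop at an infeasible relaxation. The following bounds thus apply to every refinement strategy, even one that knows the functions completely.

**Theorem 4** *There is an absolute constant $\gamma>0$ with the following property. Let $p\ge2$, $r\ge4$, and $L\ge16\varepsilon$. In each setting below, there is an instance with at most $p$ explicit univariate nonlinearities, coupling rank at most $r$, and no acceptable point, for which every infeasible separable relaxation has size at least*

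- *(a) $\gamma\min\{p,r\}\,L/\varepsilon$ under Assumption 1;*
- *(b) $\gamma\min\{p,r^2\}\,L/\varepsilon$ under Assumption 2;*
- *(c) $\gamma\,pL/\varepsilon$ if the acceptable points are the $\varepsilon$-feasible points and output bounds may be active.*

*For relaxations of the form (3), the same bounds hold for the number of breakpoints.*

*Proof* All three instances come from one construction with positive integer parameters $g,M,s,T$ and a number $\theta\in\{0,1/4\}$. There are $g$ groups of $M$ constraints each, numbered $i=1,\dots,gM$. They are given by
$$
F_i(u,y)=\frac L2\bigl(\theta+\varphi(u)-y\bigr),\qquad\varphi(u)=\operatorname{dist}(u,T^{-1}\mathbb Z).
$$
The objective is zero. For each group $\Gamma$, we impose

$$
\sum_{i\in\Gamma}(y_i-\theta)\le0. \tag{11}
$$

Put $\tau=2\varepsilon/L\le1/8$. By (11), every acceptable point satisfies

$$
\sum_{i\in\Gamma}\varphi(u_i)\le M\tau\quad\text{for every group }\Gamma. \tag{12}
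$$

We add auxiliary variables $v\in[0,1]^{gM}$. Exactly $s$ entries of $v$ must be nonzero, these entries must belong to one group, and each of them must be an odd multiple of $1/(2T)$. These conditions can be modeled with binary variables and linear constraints that contain no nonlinear variable. They do not affect the coupling rank. Finally, $u$ and $v$ are linked by equations, specified below, that hold whenever $u=v$.

*Infeasible relaxations are large.* We use a variant of the midpoint argument of [17]. Every $\Omega_i$ contains the $T+1$ points $(j/T,\theta)$ for $j=0,\dots,T$. Call $i$ *coarse* if $\Omega_i$ contains the segment between two of these points. In that case, it contains a point $(v_i,\theta)$ in which $v_i$ is an odd multiple of $1/(2T)$.

If some group has $s$ coarse constraints, use these points for them and $(0,\theta)$ for all other constraints, and set $v=u$. The result is feasible for the relaxation. An infeasible relaxation therefore has at least $g(M-s+1)$ constraints that are not coarse. Each of them needs $T+1$ convex pieces and, in the form (3), at least $T$ breakpoints on its input. Both the size and the number of breakpoints are thus at least

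$$
g(M-s+1)\,T. \tag{13}
$$

We take $T=\lceil L/(8\varepsilon)\rceil-1$, so that $L/(16\varepsilon)\le T<1/(4\tau)$.

*Case (a).* Let $\theta=1/4$ and $s=1$, and impose $\sum_{i\in\Gamma}u_i=\sum_{i\in\Gamma}v_i$ for each group. The coupling rank is $2g$. Since $\varphi$ is subadditive, the group that contains the nonzero entry of $v$ satisfies
$$\sum_{i\in\Gamma}\varphi(u_i)\ge\varphi\Bigl(\sum_{i\in\Gamma}u_i\Bigr)=\frac1{2T}.$$
This contradicts (12) whenever $2TM\tau<1$, and the argument does not use the bounds on $u$ and $y$. Choose $M=1$ and $g=\min\{p,\lfloor r/2\rfloor\}$ in (13).

*Case (b).* Let $\theta=1/4$, so that the output bounds are inactive, and let $M=2s$. Impose

$$
\sum_ii^q\,u_i=\sum_ii^q\,v_i,\qquad q=0,\dots,2s. \tag{14}
$$

The coupling rank is at most $2s+1+g$. Together with $u\ge0$, these equations force $u=v$; cf. [8]. Indeed, the polynomial $\pi(t)=\prod_{i:v_i\ne0}(t-i)^2$ has degree $2s$, so $\sum_i\pi(i)u_i=0$. Thus $u$ vanishes outside the support of $v$. On that support, (14) contains a nonsingular Vandermonde system.

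Consequently, one group satisfies $\sum_{i\in\Gamma}\varphi(u_i)=s/(2T)>2s\tau$, which contradicts (12). Choose
$$s=g=\bigl\lfloor\min\{(r-1)/3,\ \sqrt{p/2}\}\bigr\rfloor\ge1.$$
The instance then has at most $p$ constraints and rank at most $r$. The bound (13) is at least $s^2T\ge\min\{p,r^2\}\,T/64$.

*Case (c).* Let $\theta=0$, $s=g=1$, and $M=p$, and impose (14). The coupling rank is at most $4$, and again $u=v$. The bounds $y\ge0$ and (11) force $y=0$. An acceptable point would thus satisfy $\varphi(u_i)\le\tau$ for all $i$, whereas one of these values equals $1/(2T)>\tau$. The bound (13) equals $pT$. □

Uniform partitions of width at most $\varepsilon/(2L)$ make every feasible point of the master problem $\varepsilon$-feasible. For $d=2$, they have $O(pL/\varepsilon)$ breakpoints. Together with Theorems 2 and 3, this shows that all three orders in Theorem 4 are exact.

**Remark 5** Case (a) also shows that (8) and Corollary 1 are sharp for $d=2$. Choose any integer $1\le M<L/(4\varepsilon)$ and $T=\lceil L/(4\varepsilon M)\rceil-1$. Then $r=2g$, $p=gM$, and all weights equal $1/M$. A MIP formulation of $\Omega_i$ with $q$ binary variables describes a union of at most $2^q$ convex sets. If each $\Omega_i$ is formulated with its own binary variables, an infeasible relaxation therefore needs at least
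$$p\log_2(T+1)=p\log_2\Bigl\lceil\frac{rL}{8p\,\varepsilon}\Bigr\rceil$$
of them. This matches (8) up to a constant factor. In particular, weights slightly above $4\varepsilon/L$ can force a binary variable for every nonlinearity, whereas weights below $\varepsilon/(36L)$ require none in the master problem.

## 7 Conclusion

For Lipschitz constraints on disjoint groups of variables, we have bounded the number of additional binary variables in the master problems independently of the number of nonlinearities. The bound is linear in the coupling rank if the variable bounds are soft. It is quadratic for explicit constraints with hard bounds and inactive output bounds. For separable relaxations of univariate nonlinearities, both orders are optimal, and some assumption on the bounds is necessary.

The number of function evaluations and of continuous variables still grows with $p$, and we have not tested the method numerically. Our lower bounds do not cover formulations that model several nonlinearities jointly. We also leave open the optimal dependence on $d$, and whether the rounding in Lemma 7 can be carried out in polynomial time with the same order of breakpoints.
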